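# Folded Ridges: The Optimal Accuracy Exponent of the (1+1)-ES on Compact Manifolds of Fixed Dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoES is a $(1+1)$-evolution strategy on a compact Riemannian manifold of intrinsic dimension $d$. Under pullback smoothness, Wu, Zhang, and Xu showed that $\mathcal O(d\varepsilon^{-2})$ evaluations suffice for an expected gradient norm $\varepsilon$. We determine how far the choice of step sizes can improve the exponent $2$. On a fixed manifold with $d\ge3$, and for a retraction that is injective on the trial ball, the optimal exponent is

$$\beta_d=\frac{d+4-\sqrt{d^2+16}}{2}.$$

One deterministic schedule attains it up to logarithmic factors without knowing the objective, the accuracy, or the dimension. Conversely, for each small $\varepsilon$ we construct a smooth objective on which every admissible step-size rule needs $\Omega(\varepsilon^{-\beta_d})$ evaluations to reach an $\varepsilon$-stationary iterate, even if the rule knows the objective. The example is a parabolic ridge folded along a curve of dimension $\beta_d$. The same construction shows that the exponent $2$ is exact for the tuned constant step and the default schedule of Wu et al. All constants depend on the manifold.

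## 1 Introduction

A $(1+1)$-evolution strategy perturbs its current point at random and moves if the trial is no worse. GeoES runs this rule on a compact manifold, using tangent Gaussians and a retraction [Wu et al., 2026]. Its analysis covers general step-size schedules, and the best resulting guarantee is $\mathcal O(d\varepsilon^{-2})$ evaluations for gradient norm $\varepsilon$. We ask what the best step-size rule can achieve in the worst case.

Compactness makes this question different from its Euclidean counterpart. A run with $\varepsilon^{-2}$ accepted steps of length $\varepsilon$ travels a distance $1/\varepsilon$. On a fixed compact manifold, such a path must pass close to itself many times, and a longer trial can then skip part of it. A descent inequality based on the current gradient does not see these shortcuts.

We show that the shortcuts move the intrinsic dimension into the exponent. For $d\ge3$, the optimal exponent $\beta_d$ is the solution in $[1,2)$ of

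$$\frac1\beta=\frac12+\frac1{d-\beta}.\tag{1}$$

Thus $\beta_3=1$, $\beta_4=4-2\sqrt2\approx1.17$, $\beta_{10}\approx1.61$, and $\beta_d=2-4/d+\mathcal O(d^{-3})$.

A heuristic calculation explains Eq. (1). Consider a valley of slope $\varepsilon$ whose floor is a curve of dimension $\beta$. A stretch of diameter $\ell$ takes $n=(\ell/\varepsilon)^\beta$ short steps and descends by $n\varepsilon^2$. By smoothness, its lower part is surrounded by a tube of improving points of width $w=\varepsilon\sqrt n$. A trial of length $\ell$ lands in this tube with probability about $(w/\ell)^{d-\beta}$. Jumping and walking are equally fast when this probability is $1/n$, which is Eq. (1).

Our contributions, for a fixed compact manifold with $d\ge3$ and objectives with smooth pullbacks, are the following.

- We give a deterministic schedule under which GeoES reaches an $\varepsilon$-stationary iterate after $\mathcal O(\varepsilon^{-\beta_d}\log^2(1/\varepsilon))$ evaluations in expectation. Only the step sizes differ from the original algorithm.
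- For retractions that are injective on the trial ball, we prove an $\Omega(\varepsilon^{-\beta_d})$ lower bound for all bounded step-size rules. These include success-based rules and rules with full knowledge of the objective.
- Under the same condition, we show that the two schedules proposed by Wu et al. [2026] have exponent exactly $2$. A sharper analysis of those schedules cannot lower it.

## 2 Related Work

**Evolution strategies and direct search.** The closest work is Wu et al. [2026], whose algorithm and smoothness condition we adopt. The stochastic three points method has the same $\varepsilon^{-2}$ order in Euclidean space [Bergou et al., 2020]. He [2026] recently proved this order for the $(1+1)$-ES with the $1/5$ success rule. Jägersküpper [2007] gives lower bounds for isotropic sampling in high dimension. We fix the dimension and determine the dependence on accuracy.

**Search at many scales.** Trying geometrically spaced step lengths is an established idea. It appears in blind search [Dietzfelbinger et al., 2008] and in gradientless descent [Golovin et al., 2020]. Our schedule is a version of it. The new part is the count of nonstationary visits in Theorem 1.

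**Stationary points in fixed dimension.** The order $\varepsilon^{-2}$ is sharp for steepest descent on unbounded domains [Cartis et al., 2010], and for all algorithms when the dimension grows with $1/\varepsilon$ [Carmon et al., 2020]. On a cube, Vavasis [1993] obtained the exponent $2d/(d+2)$ by starting gradient descent from the best point of a grid. Bubeck and Mikulincer [2020] improved this to $2(d-1)/(d+1)$, and Hollender and Zampetakis [2023] refined their bounds for $d=2,3$. We use Vavasis's observation that smoothness gives low points wide basins.

These two exponents result from replacing $d-\beta$ in Eq. (1) by $d$ and by $d-1$. Hence $\beta_d$ is smaller than both for $d\ge4$. A recent preprint [arXiv:2612.42959] studies the optimality of gradient descent and the gain from randomization in fixed dimension. We claim no record for unrestricted algorithms. Our bounds characterize GeoES.

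**Ridges and self-similar examples.** Ridge functions are standard tests of step-size adaptation [Arnold and MacLeod, 2006]. We fold a parabolic ridge through nested cells joined by arcs, following the pattern of Whitney [1935]. The lower bound then uses drift analysis [He and Yao, 2001].

## 3 Preliminaries

Let $\mathcal M$ be a compact smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge3$. Let $\mathrm{Retr}$ be a smooth retraction, so that $\mathrm{Retr}_x(0)=x$ and $\mathrm D\,\mathrm{Retr}_x(0)$ is the identity. We write $B_x(r)$ for a closed ball about zero in $T_x\mathcal M$ and $B(x,r)$ for a closed metric ball. Fix $R>0$ such that every $\mathrm{Retr}_x$ is defined on $B_x(R)$.

**Assumption 1** (Normalized pullback smoothness). *The objective $f$ is continuously differentiable, $\max f-\min f\le1$, $\|\operatorname{grad}f\|\le1$, and*

$$|f(\mathrm{Retr}_x(\xi))-f(x)-\langle\operatorname{grad}f(x),\xi\rangle|\le\tfrac12\|\xi\|^2\qquad(x\in\mathcal M,\ \xi\in B_x(R)).$$

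Every objective allowed by Wu et al. [2026] takes this form after multiplication by a positive constant. This multiplication changes no comparison.

**Assumption 2** (Injective trials). *For every $x$, the map $\mathrm{Retr}_x$ is injective on $B_x(R)$.*

Only the lower bounds use Assumption 2. It holds for any retraction when $R$ is small. It holds for every $R$ in both examples of Wu et al., namely normalization on the sphere and the polar retraction on the Grassmann manifold.

At iteration $k$, GeoES draws a standard Gaussian $u_k$ in $T_{x_k}\mathcal M$. If $\sigma_k\|u_k\|\le R$, it evaluates the trial $y_k=\mathrm{Retr}_{x_k}(\sigma_ku_k)$ and sets $x_{k+1}=y_k$ when $f(y_k)\le f(x_k)$. In all other cases $x_{k+1}=x_k$.

**Definition 1** (Admissible rule). *Fix $\bar\sigma>0$. A step-size rule is admissible if it chooses $\sigma_k\in(0,\bar\sigma]$ before $u_k$ is drawn. The choice may depend on the past, on auxiliary randomness, and on the whole function $f$.*

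We write $\mathbb E_k$ for expectation given everything that precedes $u_k$, and $g_k=\operatorname{grad}f(x_k)$. Let $T_\varepsilon$ be the number of trials evaluated before the first iterate with $\|g_k\|\le\varepsilon$ is reached, with $T_\varepsilon=\infty$ if there is none.

Positive constants $c,C$ may change between occurrences. They depend only on $\mathcal M$, $\mathrm{Retr}$, $R$, and $\bar\sigma$, and on the parameter $\beta$ where it appears.

## 4 GeoES with Step-Size Sweeps

We group the iterations into sweeps. Each sweep tries dyadic step sizes from the smallest to the largest, and later sweeps begin at smaller sizes.

> **Algorithm 1** GeoES with step-size sweeps
>
> **Input:** $x_0\in\mathcal M$, the radius $R$, and the largest step size $\bar\sigma$
>
> Set $X_0=x_0$. For $i=0,1,2,\dots$:
>
> 1. Set $J_i=\lceil\log_2(i+1)\rceil$.
> 2. Starting from $X_i$, run $J_i+1$ iterations of GeoES with step sizes $2^{-J_i}\bar\sigma,\dots,\bar\sigma/2,\bar\sigma$, in this order.
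> 3. Call the resulting point $X_{i+1}$.

The increasing order keeps the parent near $X_i$ until each scale has had its turn. The first $n$ sweeps evaluate at most $n(2+\log_2n)$ trials.

## 5 Theoretical Analysis

We first bound how often a sweep can start at a point with a large gradient. We then construct an objective on which no step size does better. The appendices contain the complete proofs.

### 5.1 Progress from one sweep

**Lemma 1** (Hitting a nearby set). *There is a constant $\ell_0\in(0,1/2]$ with the following property. Condition on the run before sweep $i$. If $\bar\sigma/(i+1)\le\ell\le\ell_0$ and $E\subset B(X_i,4\ell)$ is measurable, then the sweep evaluates a point of $E$ with probability at least $c\operatorname{vol}(E)/\ell^d$.*

*Proof idea.* The steps that precede scale $\ell$ form a geometric series. With probability at least $1/2$, they move the parent by $\mathcal O(\ell)$. The next trial then has density at least $c\ell^{-d}$ on $E$. See Appendix A.2. □

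### 5.2 Stationarity under sweeps

Let $N_\varepsilon$ be the number of indices $i\ge0$, over the entire infinite run, for which $\|\operatorname{grad}f(X_i)\|>\varepsilon$.

**Theorem 1** (Number of nonstationary sweeps). *Let $d\ge3$ and let Assumption 1 hold. For all $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$N_\varepsilon\le C\varepsilon^{-\beta_d}\log\frac1{\varepsilon\delta}.$$

The proof selects the ball with the most visits relative to the $\beta_d$-th power of its radius, and divides these visits into thirds. The middle third lowers the objective substantially. The last third therefore certifies a large set of low values, since no smaller ball is more crowded. The first third missed this set, which Lemma 1 makes unlikely unless the number of visits is small.

**Corollary 1** (Evaluation complexity). *In the setting of Theorem 1,*

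$$\mathbb E\,T_\varepsilon\le C\varepsilon^{-\beta_d}\log^2(1/\varepsilon).$$

*Moreover, let $I$ be independent of the run and uniform on $\{0,\dots,n-1\}$. A suitable number $n$ of sweeps gives $\mathbb E\|\operatorname{grad}f(X_I)\|\le\varepsilon$. These sweeps use $\mathcal O(\varepsilon^{-\beta_d}\log^2(1/\varepsilon))$ evaluations for $d\ge4$ and $\mathcal O(\varepsilon^{-1}\log^3(1/\varepsilon))$ evaluations for $d=3$.*

### 5.3 A folded ridge

Write points of $\mathbb R^d$ as $(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $Q=\{|s|\le1,\ \|z\|\le1\}$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$.

The parabolic ridge is the function $\|z\|^2-s$. We replace $s$ and $z$ by new coordinates $\tau$ and $F$. These fit a range of about $L^\beta$ values of $\tau$ into a cylinder of size $L$.

**Proposition 1** (Folded coordinates). *Fix $d\ge3$ and $\beta\in[1,2]$. There is $\Lambda\ge2$ such that, for each $L\in\{\Lambda,\Lambda^2,\dots\}$, there are smooth maps $\tau:\mathbb R^d\to\mathbb R$ and $F:\mathbb R^d\to\mathbb R^{d-1}$ with the following properties. The constants do not depend on $L$.*

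- **(R1)** *Outside $\frac L2Q$, we have $F=z$ and $\tau=s+H\psi(s/L)$, where $H\ge0$ and $cL^\beta\le L+H\le CL^\beta$.*
- **(R2)** *The $d-1$ singular values of $\mathrm DF$ lie in $[c,C]$, and $|\mathrm D\tau[v]|\ge c$ for unit vectors $v\in\ker\mathrm DF$.*
- **(R3)** *The Hessians of $\|F\|^2$ and $\tau$ have norm at most $C$, and $\|\nabla\tau\|\le C(1+\|F\|)^{\beta-1}$.*
- **(R4)** *With $\Gamma=\{F=0\}$, we have $c\|F\|\le\operatorname{dist}(\cdot,\Gamma)\le C\|F\|$. For all $x$ and all $r,w>0$,*

$$\operatorname{vol}\{y\in B(x,r):\|F(y)\|\le w\}\le Cr^\beta w^{d-\beta}.$$

For $0<\kappa\le\kappa_0$, where $\kappa_0$ is a small constant, define an objective and a potential by

$$h=\|F\|^2-\kappa\tau,\qquad\Phi=\|F\|^2+\kappa(\tau+L).\tag{2}$$

Appendix B.3 shrinks $h$ into a patch of $\mathcal M$ and extends it to a $C^\infty$ objective $f$ satisfying Assumption 1. The initial point has ridge coordinates $(-L,0)$. Let $\hat x_k$ be the ridge coordinates of $x_k$, and let $\theta$ be the first $k$ at which their first component is at least $L$.

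**Lemma 2** (Progress at any step size). *Let Assumption 2 hold, and set $\gamma=\beta-\frac12(2-\beta)(d-\beta)$. For this objective and any admissible rule, on the event $\{k<\theta\}$ we have $\|g_k\|\ge c\kappa/L$ and*

$$\mathbb E_k[\Phi(\hat x_{k+1})-\Phi(\hat x_k)]\le C\kappa\left(1+\kappa^{(d-\beta)/2}(L\sigma_k)^\gamma\right).\tag{3}$$

*Proof idea.* Near the valley floor, a long trial is accepted only inside a thin tube, whose volume is bounded by (R4). Higher on the wall, long trials are accepted more often. Enough of them then land near the floor that the loss in $\|F\|^2$ outweighs the gain in $\kappa\tau$. See Appendix B.4. □

Eq. (1) is equivalent to $\gamma=0$. For $\beta=\beta_d$, the bound in Eq. (3) therefore does not depend on the step size.

### 5.4 Lower bounds for step-size rules

**Theorem 2** (All step-size rules). *Let $d\ge3$ and let Assumption 2 hold. For every $x_0\in\mathcal M$ and every sufficiently small $\varepsilon>0$, there is a $C^\infty$ objective satisfying Assumption 1 on which every admissible rule has*

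$$\mathbb P(T_\varepsilon\le K)\le CK\varepsilon^{\beta_d}\qquad(K=1,2,\dots).$$

In particular, $\mathbb E\,T_\varepsilon\ge c\varepsilon^{-\beta_d}$. By Markov's inequality, any way of selecting an iterate with expected gradient norm at most $\varepsilon/2$ also requires a budget of $c\varepsilon^{-\beta_d}$ evaluations. Both parts of Corollary 1 are thus optimal up to logarithmic factors.

Folding the ridge more tightly, with $\beta=2$, gives a stronger bound against rules that mostly take short steps.

**Theorem 3** (Rules with small total variance). *Let $d\ge3$ and let Assumption 2 hold. For every $x_0\in\mathcal M$, integer $K\ge1$, and $S>0$, there is a $C^\infty$ objective satisfying Assumption 1 with the following property. Every admissible rule with $\sum_{k<K}\mathbb E\sigma_k^2\le S$ satisfies, with probability at least $1/2$,*

$$\min_{0\le k\le K}\|g_k\|\ge\frac{c}{\sqrt K\,(1+S)^{2/(d-2)}}.$$

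In our normalization, the constant step in Corollary 2 of Wu et al. [2026] has $\sum_{k<K}\sigma_k^2\le4/d$. Its rate $K^{-1/2}$ is therefore sharp. Their default schedule $\sigma_k=\sigma_0/\sqrt{k+1}$ has $\sum_{k<K}\sigma_k^2\le\sigma_0^2(1+\log K)$. Its rate is sharp up to logarithmic factors.

## 6 Conclusion and Limitations

On a fixed compact manifold with $d\ge3$, under Assumptions 1 and 2, the best worst-case accuracy exponent of GeoES is $(d+4-\sqrt{d^2+16})/2$. A fixed sweep of step sizes attains it. Adapting the step size, even with full knowledge of the objective, improves the worst case by at most logarithmic factors.

**Limitations.** We do not track the dependence of the constants on $d$, and our estimates lose at least an exponential factor. The $\mathcal O(d\varepsilon^{-2})$ bound therefore remains the useful one in high dimension at moderate accuracy. The hard objective depends on $\varepsilon$. The lower bounds concern the iterates of GeoES and are not oracle lower bounds. We leave open the logarithmic factors, dimensions one and two, covariance adaptation, and other acceptance rules.

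## References

D. V. Arnold and A. MacLeod. Step length adaptation on ridge functions. Technical Report CS-2006-08, Dalhousie University, 2006.

arXiv:2612.42959. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4), 2020.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *Conference on Learning Theory*, 2020. arXiv:2001.02968.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6), 2010.

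M. Dietzfelbinger, J. E. Rowe, I. Wegener, and P. Woelfel. Tight bounds for blind search on the integers. In *Symposium on Theoretical Aspects of Computer Science*, 2008.

D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. In *International Conference on Learning Representations*, 2020.

J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1), 2001.

X. He. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *Conference on Learning Theory*, 2023. arXiv:2310.09157.

J. Jägersküpper. General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, Universität Dortmund, 2007.

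S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1), 1993.

H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1(4), 1935.

Z. Wu, H. Zhang, and Z. Xu. GeoES: Geometry-aware (1+1)-ES for black-box optimization with intrinsic dimension guarantees. In *Advances in Neural Information Processing Systems*, 2026.

## A Geometric and Gaussian Facts

### A.1 Uniform local geometry

In normal coordinates at $x$, the derivative of $\mathrm{Retr}_x$ at $\xi$ is the identity plus $\mathcal O(\|\xi\|)$, uniformly in $x$. The inverse function theorem and compactness give $r_0\in(0,R]$ such that every $\mathrm{Retr}_x$ is a diffeomorphism from $B_x(r_0)$ onto its image, with

$$\tfrac12\|\xi-\xi'\|\le\operatorname{dist}(\mathrm{Retr}_x\xi,\mathrm{Retr}_x\xi')\le2\|\xi-\xi'\|,\qquad B(x,r/2)\subset\mathrm{Retr}_x(B_x(r))\tag{4}$$

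for $\xi,\xi'\in B_x(r_0)$ and $r\le r_0$.

Compactness also gives $cr^d\le\operatorname{vol}B(x,r)\le Cr^d$ for $r\le r_0$. Hence, for $w\le r_0/7$, a $w$-separated set has at most $Cw^{-d}$ points, and at most $C$ of them lie in any ball of radius $6w$. We set

$$\ell_0=\min\{1/2,\ \bar\sigma,\ r_0/(24\sqrt d)\}.$$

### A.2 Proof of Lemma 1

The sweep contains a step size $\sigma\in[\ell,2\ell)$. The preceding step sizes sum to less than $2\ell$, so the preceding tangent proposals have expected total length at most $2\sqrt d\,\ell$. With probability at least $1/2$, their total length is at most $4\sqrt d\,\ell$. By Eq. (4), the parent $x$ at scale $\sigma$ is then within $8\sqrt d\,\ell$ of $X_i$.

On this event, $E\subset B(x,12\sqrt d\,\ell)$. The preimage of $E$ in $B_x(24\sqrt d\,\ell)$ has volume at least $2^{-d}\operatorname{vol}(E)$. Proposals in this ball pass truncation, and their density is at least $(8\pi\ell^2)^{-d/2}e^{-288d}$. Multiplying these bounds proves the lemma. □

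### A.3 Sets of low values

**Lemma 3** (Local volume). *Let Assumption 1 hold and let $0<w\le\ell_0$.*

1. *The set $B(x,2w)\cap\{f\le f(x)+w^2/2\}$ has volume at least $cw^d$.*
2. *If $\|\operatorname{grad}f(x)\|\ge w$, then $B(x,2w)\cap\{f\le f(x)-w^2/8\}$ has volume at least $cw^d$.*

*Proof.* Write $g=\operatorname{grad}f(x)$. For the first claim, retract the set $\{\xi\in B_x(w):\langle g,\xi\rangle\le0\}$ and use Eq. (4).

For the second, retract the ball of radius $w/8$ about $-wg/(2\|g\|)$. On this ball,

$$\langle g,\xi\rangle+\tfrac12\|\xi\|^2\le-\tfrac38w^2+\tfrac{25}{128}w^2\le-\tfrac18w^2.\qquad\square$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Write $\beta=\beta_d$. Eq. (1) is equivalent to

$$2+\frac{d-\beta}2=\frac d\beta.\tag{5}$$

Since $N_\varepsilon$ is nonincreasing in $\varepsilon$, we may assume $\varepsilon\le\ell_0$. The first $\lceil\bar\sigma/\varepsilon\rceil$ sweeps contribute at most $C\varepsilon^{-\beta}$, because $\beta\ge1$. Call a later sweep $i$ *active* if $\|\operatorname{grad}f(X_i)\|>\varepsilon$. Lemma 1 applies to active sweeps at every scale in $[\varepsilon,\ell_0]$. Put $\lambda=C_0\log(1/(\varepsilon\delta))$ for a large constant $C_0\ge1$.

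**Active sweeps descend.** By Lemmas 1 and 3, each active sweep lowers $f$ by at least $\varepsilon^2/8$ with conditional probability at least a constant $p\in(0,1)$. Let $Z_a$ indicate this event for the $a$-th active sweep. Set $Z_a=1$ if there is no such sweep.

Let $n_*=\lceil\lambda+17/(p\varepsilon^2)\rceil$. By the Azuma–Hoeffding inequality, a given block of $n\ge\lambda$ consecutive indicators has sum below $pn/2$ with probability at most $e^{-p^2\lambda/8}$. There are at most $n_*^2$ blocks in $\{1,\dots,n_*\}$. For large $C_0$, with probability at least $1-\delta/2$ none of them fails.

On this event there are fewer than $n_*$ active sweeps, since otherwise $f$ would fall by more than $1$. Consequently,

$$\text{any $n\ge\lambda$ consecutive active sweeps lower $f$ by at least }pn\varepsilon^2/16.\tag{6}$$

**Large sets are not missed for long.** For each radius $\ell=2^j\varepsilon\le\ell_0$ with integer $j\ge0$, fix a maximal $\ell$-separated subset of $\mathcal M$. Let $\mathcal B$ consist of the balls $B(q,\ell)$ centered at these points, over all such radii. Then $|\mathcal B|\le C\varepsilon^{-d}$. Fix also a grid of levels with spacing $\varepsilon^2$ in $[\min f,\max f]$.

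For $B=B(q,\ell)\in\mathcal B$ and a level $t$, let

$$E_{B,t}=B(q,3\ell)\cap\{f\le t\}.$$

Let $m_{B,t}$ count the active sweeps with $X_i\in B$ and $f(X_i)>t$. Each of them hits $E_{B,t}$ with conditional probability at least $p'=c\operatorname{vol}(E_{B,t})/\ell^d$. After a hit, the objective stays at or below $t$, so the count stops. If $p'>0$, it follows that

$$\mathbb P(m_{B,t}>\lambda/p')\le(1-p')^{\lfloor\lambda/p'\rfloor}\le e^{1-\lambda}.$$

A union bound shows that, with probability at least $1-\delta/2$,

$$m_{B,t}\operatorname{vol}(E_{B,t})\le C\lambda\ell^d\quad\text{for all $B$ and $t$}.\tag{7}$$

The rest of the proof is deterministic and assumes Eqs. (6) and (7).

**The most crowded ball.** Let $N(B)$ count the active sweeps that start in $B$. Define

$$A=\max_{B(q,\ell)\in\mathcal B}N(B(q,\ell))\,(\varepsilon/\ell)^\beta.$$

The largest radius in $\mathcal B$ exceeds $\ell_0/2$, and at most $C$ balls of that radius cover $\mathcal M$. It therefore suffices to prove $A\le C\lambda$.

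Let $B=B(q,\ell)$ attain the maximum, and put $n=N(B)=A(\ell/\varepsilon)^\beta$. Since $A\le n$, we may assume $n\ge128\lambda/p$. Divide these $n$ visits chronologically into three groups, each of size at least $n/4$.

Let $t_1$ be the value of $f$ at the last visit of the first group, and let $t_3$ be its value at the first visit of the third group. The middle group lies between these visits, so Eq. (6) gives

$$t_1-t_3\ge pn\varepsilon^2/64.$$

Let $w$ be the largest number of the form $2^j\varepsilon$ that does not exceed $\min\{\ell,\varepsilon\sqrt{pn/128}\}$. Then $w\ge\varepsilon$ and $t_1-t_3\ge2w^2$. Choose a grid level $t\in[t_3+w^2/2,\ t_3+3w^2/2]$. Since $t<t_1$, the first group gives $m_{B,t}\ge n/4$.

Next take a maximal $5w$-separated subset of the points visited in the third group. A ball of radius $5w$ is covered by at most $C$ members of $\mathcal B$ of radius $w$, so it receives at most $CA(w/\varepsilon)^\beta$ visits. The separated subset therefore has at least $cn/(A(w/\varepsilon)^\beta)$ points.

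The balls of radius $2w$ about these points are disjoint and lie in $B(q,3\ell)$. Their centers have value at most $t_3$. The first part of Lemma 3 gives

$$\operatorname{vol}(E_{B,t})\ge\frac{cn\,w^d}{A(w/\varepsilon)^\beta}.$$

Substituting into Eq. (7), we obtain

$$n^2(w/\varepsilon)^{d-\beta}\le C\lambda A(\ell/\varepsilon)^d.\tag{8}$$

If $w=\ell$, this reads $n^2\le C\lambda n$, and hence $A\le C\lambda$. Otherwise $w\ge c\varepsilon\sqrt n$. Eqs. (5) and (8) then give

$$A^{d/\beta}(\ell/\varepsilon)^d=n^{d/\beta}\le C\lambda A(\ell/\varepsilon)^d.$$

Since $d/\beta\ge2$ and $\lambda\ge1$, we again have $A\le C\lambda$. □

### B.2 Proof of Corollary 1

One of $X_0,\dots,X_{N_\varepsilon}$ has gradient norm at most $\varepsilon$. Thus $T_\varepsilon\le N_\varepsilon(2+\log_2(1+N_\varepsilon))$. Integrating the exponential tail in Theorem 1 proves the first claim.

The same tail gives $\mathbb EN_u\le Cu^{-\beta_d}\log(2/u)$ for $0<u\le1$. Since gradient norms are at most $1$,

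$$\mathbb E\|\operatorname{grad}f(X_I)\|\le\frac\varepsilon2+\frac1n\int_{\varepsilon/2}^1\mathbb EN_u\,du.$$

The integral is at most $C\varepsilon^{1-\beta_d}\log(1/\varepsilon)$ for $d\ge4$, where $\beta_d>1$. It is at most $C\log^2(1/\varepsilon)$ for $d=3$. Take $n$ to be $2/\varepsilon$ times this bound, rounded up, and count $2+\log_2n$ trials per sweep. □

### B.3 Placing the ridge on the manifold

**The objective.** Identify $T_{x_0}\mathcal M$ with $\mathbb R^d$ and set $\varphi(s,z)=\mathrm{Retr}_{x_0}(\eta_0(s+1,z))$. Choose the constant $\eta_0$ so that $\varphi$ is a diffeomorphism near $5Q$ and $\varphi(5Q)$ has diameter at most $r_0/2$.

Fix a smooth cutoff $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $3Q$ and $0$ outside $4Q$. For $x\in5LQ$, define

$$\tilde h(x)=\zeta(x/L)h(x)+(1-\zeta(x/L))L^2,\qquad f(\varphi(x/L))=c_0\tilde h(x)/L^2.$$

Set $f=c_0$ on the rest of $\mathcal M$. We call $x$ the ridge coordinates of $\varphi(x/L)$.

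On $5LQ$, properties (R1)–(R3) give $\|F\|\le CL$, $\|\nabla\tau\|\le CL^{\beta-1}$, and $|\tau|\le CL^\beta$. For $\kappa\le\kappa_0<1$, it follows that $|h|\le CL^2$, $\|\nabla h\|\le CL$, and $\|\nabla^2h\|\le C$. Hence $f$ is smooth with $C^2$ norm at most $Cc_0$.

The first two derivatives of $\mathrm{Retr}_x$ are uniformly bounded on $B_x(R)$. Taylor's theorem therefore gives Assumption 1 for a small constant $c_0$, independent of $L$ and $\kappa$.

**Location of the iterates.** The initial value is $\tilde h(-L,0)=\kappa L<L^2$. Trials outside $\varphi(4Q)$ are therefore rejected. Also, $h\le\tilde h$ wherever $\tilde h<L^2$. Every iterate thus has $h\le\kappa L$, or equivalently

$$\|F\|^2\le\kappa(\tau+L).\tag{9}$$

In particular, $\Phi(\hat x_k)\ge0$. Property (R1) gives

$$\Phi(\hat x_0)=0,\qquad\Phi(\hat x_\theta)\ge\kappa(2L+H)\ge c\kappa L^\beta\quad\text{if }\theta<\infty.\tag{10}$$

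Suppose that $k<\theta$ and $\hat x_k=(s,z)\notin LQ$. Then (R1) and Eq. (9) imply $-L\le s<L$ and $\|z\|^2\le\kappa(2L+H)$. For small $\kappa_0$, the last quantity is at most $L^2$, which is a contradiction. Using Eq. (9) again and decreasing $\kappa_0$ if needed, we conclude that

$$\hat x_k\in LQ,\qquad\|F(\hat x_k)\|^2\le C\kappa L^\beta\le L^2\qquad(k<\theta).\tag{11}$$

**The trial density.** Fix a parent $x=\hat x_k$ and write $\sigma=L\sigma_k$. For $y\in5LQ$, set

$$\Xi(y)=L\,\mathrm{Retr}^{-1}_{\varphi(x/L)}(\varphi(y/L)).$$

By Eq. (4), this preimage exists in the tangent ball of radius $r_0$. By Assumption 2, it is the only preimage that passes truncation. The map $\Xi$ vanishes at $x$ and is bi-Lipschitz, uniformly in $x$ and $L$. On $5LQ$, the law $\nu$ of the trial therefore has density

$$J(y)\,\sigma^{-d}\exp\left(-\frac{\|\Xi(y)\|^2}{2\sigma^2}\right),\qquad c\le J\le C.\tag{12}$$

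### B.4 Proof of Lemma 2

For a unit vector $v\in\ker\mathrm DF$, property (R2) gives $|\mathrm Dh[v]|=\kappa|\mathrm D\tau[v]|\ge c\kappa$. Since $\tilde h=h$ near $LQ$, Eq. (11) yields $\|g_k\|\ge c\kappa/L$.

Now let $x=\hat x_k$, $w=\|F(x)\|$, and $\sigma=L\sigma_k$. For any function $G$, write $\Delta G=G(y)-G(x)$. The set of accepted trials is $\mathcal A=\{y:\tilde h(y)\le h(x)\}$, and $\Delta h\le0$ on it. Since $\Delta\Phi=\Delta h+2\kappa\Delta\tau$, the expected increment of $\Phi$ is at most $U-V$, where

$$U=2\kappa\int_{\mathcal A}|\Delta\tau|\,d\nu,\qquad V=\int_{\mathcal A}|\Delta h|\,d\nu.$$

Integrating the gradient bound in (R3) along a segment gives

$$|\Delta\tau|\le Cr(1+w+r)^{\beta-1},\qquad r=\|y-x\|.\tag{13}$$

We also use that $\tilde h=h$ on $B(x,2L)\subset3LQ$.

**Short steps: $\sigma\le\max\{1,w\}$.** Eqs. (12) and (13) give $U\le C\kappa\sigma(1+w+\sigma)$. If $w\le1$, then $U\le C\kappa$, as required.

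If $w>1$, then $U\le C\kappa\sigma w$. For small $\kappa_0$, properties (R2) and (R3) give $\|\nabla h(x)\|\ge cw$. Consider the ball of radius $\eta\sigma/2$ centered at $x-\eta\sigma\nabla h(x)/\|\nabla h(x)\|$. On it,

$$\Delta h\le-c\eta\sigma w+C\eta^2\sigma^2.$$

Since $\sigma\le w\le L$, a small constant $\eta$ makes $\Delta h\le-c\sigma w$ and places the ball in $B(x,2L)$. The ball has $\nu$-measure at least $c$ by Eq. (12). Thus $V\ge c\sigma w\ge U$ when $\kappa_0$ is small.

**Long steps: $\sigma>\max\{1,w\}$.** Define

$$w_\sigma=\sqrt{\kappa\sigma^\beta},\qquad M=w/w_\sigma,\qquad\Theta=w_\sigma^2(w_\sigma/\sigma)^{d-\beta}=\kappa^{1+(d-\beta)/2}\sigma^\gamma.$$

We prove that $U-V\le C\Theta$. For $t\ge1$, Eq. (13) gives

$$\kappa|\Delta\tau|\le Ct^2w_\sigma^2\quad\text{on }B(x,t\sigma).\tag{14}$$

An accepted point in this ball has $\|F\|^2\le w^2+Ct^2w_\sigma^2$, and hence $\|F\|\le C(1+M)tw_\sigma$. By (R4),

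$$\operatorname{vol}(\mathcal A\cap B(x,t\sigma))\le C(1+M)^dt^d\sigma^\beta w_\sigma^{d-\beta}.$$

For an integer $j\ge1$, the annulus $(j-1)\sigma\le r<j\sigma$ therefore contributes at most $C\Theta(1+M)^dj^{d+2}e^{-c(j-1)^2}$ to $U$. Summing over annuli shows that, for every $t\ge0$,

$$2\kappa\int_{\mathcal A\cap\{r\ge t\sigma\}}|\Delta\tau|\,d\nu\le C\Theta(1+M)^de^{-ct^2}.\tag{15}$$

Let $M_0$ be a constant large enough for the estimates below. If $M\le M_0$, Eq. (15) with $t=0$ completes the proof.

**Long steps from high on the wall: $M>M_0$.** Take $t=(\log M)^{2/3}$. The right side of Eq. (15) is then at most $C\Theta$. It remains to show that $B(x,t\sigma)$ contributes at most $V$ to $U$.

By Eq. (11), $\sigma^\beta=w^2/(\kappa M^2)\le CL^\beta/M^2$, so $\sigma\le CL/M$. Together with Eq. (14), this gives, for large $M_0$,

$$2t\sigma\le L,\qquad\kappa|\Delta\tau|\le Ct^2w^2/M^2\le w^2/4\quad\text{on }B(x,2t\sigma).\tag{16}$$

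Every point of $\mathcal A\cap B(x,t\sigma)$ thus has $\|F\|\le2w$. By (R4), it lies within $C_1w$ of $\Gamma$ for a constant $C_1$.

Choose a maximal $w$-separated subset $\{q_j\}$ of $\Gamma\cap B(x,t\sigma+C_1w)$. The balls $D_j=B(q_j,(C_1+1)w)$ cover $\mathcal A\cap B(x,t\sigma)$. They lie in $B(x,2t\sigma)$, because $w<\sigma$ and $t$ is large.

For a small constant $c_1$, the balls $D_j'=B(q_j,c_1w)$ are disjoint, and $\|F\|\le w/2$ on them. By Eq. (16), they have $\Delta h\le-w^2/2$ and lie in $\mathcal A$. Hence

$$V\ge\frac{w^2}2\sum_j\nu(D_j').$$

Across one ball $D_j$, the function $\|\Xi\|^2$ varies by at most $Cwt\sigma\le Ct\sigma^2$. Eq. (12) gives $\nu(D_j)\le Ce^{Ct}\nu(D_j')$. The contribution of $B(x,t\sigma)$ to $U$ is therefore at most

$$\frac{Ct^2w^2}{M^2}\sum_j\nu(D_j)\le\frac{Ct^2e^{Ct}}{M^2}\,V.$$

Since $t=(\log M)^{2/3}$, the last factor in front of $V$ tends to zero as $M\to\infty$. It is at most $1$ for large $M_0$. □

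### B.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $\beta=\beta_d$ and $\kappa=\kappa_0$, so that $\gamma=0$. Let $L$ be the largest power of $\Lambda$ for which the gradient bound $c\kappa/L$ in Lemma 2 exceeds $\varepsilon$. For small $\varepsilon$, we have $L\ge\Lambda$ and $L\ge c/\varepsilon$.

Let $n_k$ be the number of trials evaluated before iteration $k$. Since $\sigma_k\le\bar\sigma$, each proposal passes truncation with conditional probability at least $c$. Lemma 2 therefore gives

$$\mathbb E_k[\Phi(\hat x_{k+1})-\Phi(\hat x_k)]\le C\,\mathbb E_k[n_{k+1}-n_k]\qquad(k<\theta).$$

Let $\theta'$ be the first $k$ with $n_k=K$. Optional stopping gives $\mathbb E\Phi(\hat x_{\theta\wedge\theta'\wedge k})\le CK$ for every $k$. Letting $k\to\infty$ and using $\Phi\ge0$ and Eq. (10), we obtain $\mathbb P(\theta\le\theta')\le CKL^{-\beta}$.

All iterates before $\theta$ have gradient norm above $\varepsilon$, and the iterate changes only after an evaluation. Hence $T_\varepsilon\le K$ implies $\theta\le\theta'$. □

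*Proof of Theorem 3.* Take $\beta=2$, so that $\gamma=2$. Summing Eq. (3) up to time $\theta\wedge K$ and using Eq. (10) gives

$$\mathbb P(\theta\le K)\le CK/L^2+C\kappa^{(d-2)/2}S.$$

Let $L$ be the smallest positive power of $\Lambda$ that makes the first term at most $1/4$. Then $L\le C\sqrt K$. Take $\kappa=c(1+S)^{-2/(d-2)}$, with $c\le\kappa_0$ small enough that the second term is at most $1/4$. On the event $\theta>K$, Lemma 2 gives $\|g_k\|\ge c\kappa/L$ for all $k\le K$. □

## C Construction of the Folded Ridge

This appendix proves Proposition 1. For $\beta=1$, take $\tau=s$, $F=z$, $H=0$, and $\Lambda=2$. All four properties are immediate. Assume from now on that $1<\beta\le2$.

### C.1 One fold

Choose a large integer $m$, and set $\Lambda=m^{1/\beta}$ and $\rho=1/\Lambda$. Since $\beta<d$, the cylinder $\frac14Q$ contains $m$ disjoint cylinders $q_i+3\rho Q$ whose centers $q_i=(s_i,z_i)$ have distinct first coordinates. We call $Q_i=q_i+\rho Q$ the children of $Q$.

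Choose $a\in(0,1)$ so that the intervals $[s_i-3a\rho,s_i+3a\rho]$ are disjoint. Let $\eta_i:\mathbb R\to[0,1]$ be smooth, supported in the $i$-th interval, and equal to $1$ on $[s_i-2a\rho,s_i+2a\rho]$. Let $\omega:\mathbb R^{d-1}\to[0,1]$ be smooth, equal to $1$ for $\|z\|\le1/4$, and equal to $0$ for $\|z\|\ge1/2$.

We align the children along the axis by two flows.

1. Take a smooth vector field supported in the cylinders $q_i+3\rho Q$ and equal to $(s_i-s,0)$ on $q_i+2\rho Q$. Its flow for time $\log(1/a)$ compresses each $q_i+2\rho Q$ by the factor $a$ in the first coordinate.
2. Follow the field $(0,-\omega(z)\sum_i\eta_i(s)z_i)$ for unit time. This translates the $i$-th compressed cylinder by $(0,-z_i)$, since its trajectories stay in $\{\|z\|\le1/4\}$.

The composition is a diffeomorphism $\Psi=(\Psi_1,\Psi_2)$ of $\mathbb R\times\mathbb R^{d-1}$. It is the identity outside $\frac12Q$, and

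$$\Psi(q_i+\rho(s',z'))=(s_i+a\rho s',\ \rho z')\qquad((s',z')\in2Q).\tag{17}$$

To undo the compression, define

$$\chi(p)=p+(1/a-1)\int_{-\infty}^p\sum_i\eta_i,\qquad b_*=(1/a-1)\int_{\mathbb R}\sum_i\eta_i>0.$$

Then $\chi'\ge1$ everywhere, and $\chi'=1/a$ on each interval $[s_i-2a\rho,s_i+2a\rho]$. All these objects depend only on $d$ and $\beta$.

### C.2 Repeating the fold

Set $b_0=0$ and $b_j=b_*+m\rho\,b_{j-1}$. Since $m\rho=\Lambda^{\beta-1}>1$,

$$c\Lambda^{j(\beta-1)}\le1+b_j\le C\Lambda^{j(\beta-1)}.\tag{18}$$

We construct smooth maps $(\tau_j,F_j)$ on $\mathbb R^d$ such that

$$(\tau_j,F_j)=(s+b_j\psi(s),\ z)\quad\text{outside }\tfrac12Q.\tag{19}$$

Start with $(\tau_0,F_0)=(s,z)$. For $j\ge1$, let

$$\chi_j(p)=\chi(p)+\rho b_{j-1}\sum_i\psi\!\left(\frac{p-s_i}{a\rho}\right),$$

$$G_j(p,z)=\omega(z)\chi_j(p)+(1-\omega(z))\,(p+b_j\psi(p)).$$

The functions $\chi_j(p)$ and $p+b_j\psi(p)$ agree for $|p|\ge1/2$. Hence $G_j=p+b_j\psi(p)$ outside $\frac12Q$. Moreover, $\partial_pG_j\ge1$, and the first two derivatives of $G_j$ are bounded by $C(1+b_j)$.

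Outside the children, define $(\tau_j,F_j)=(G_j\circ\Psi,\ \Psi_2)$. By Eq. (17), at a point $q_i+\rho(s',z')$ with $(s',z')\in2Q$, this formula has the value

$$(e_{ij},0)+\rho\,(s'+b_{j-1}\psi(s'),\ z')$$

for a constant $e_{ij}$. On $Q_i$, define instead

$$(\tau_j,F_j)(q_i+\rho x')=(e_{ij},0)+\rho\,(\tau_{j-1},F_{j-1})(x').$$

By Eq. (19) for $j-1$, the two formulas agree for $x'\in2Q\setminus\frac12Q$. The resulting maps are therefore smooth, and they satisfy Eq. (19).

For $L=\Lambda^n$, set $(\tau,F)(x)=L\,(\tau_n,F_n)(x/L)$ and $H=Lb_n$. Eqs. (18) and (19) give (R1).

### C.3 Derivative bounds

Call $LQ$ the cell of generation $n$. Each cell of generation $j\ge1$ is a translate of $r_jQ$, where $r_j=\Lambda^j$, and has $m$ children of generation $j-1$. The *shell* of a cell is the cell with its children removed. A cell of generation $0$ is its own shell. The shells and the exterior of $LQ$ partition $\mathbb R^d$.

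On a cell of generation $0$, the map $(\tau,F)$ is a translation. On the exterior, (R1) applies, and $\psi'(s/L)\ne0$ forces $\|F\|>L$. In both regions, (R2) and (R3) follow directly, using Eq. (18) and $\beta\le2$.

On a shell of generation $j\ge1$ with center $q$, write $x'=(x-q)/r_j$. Then

$$F(x)=r_j\Psi_2(x'),\qquad\tau(x)=\text{const}+r_jG_j(\Psi(x')).$$

Both $\mathrm D\Psi$ and its inverse are bounded, so the singular values of $\mathrm DF$ lie in $[c,C]$. The vector $v=(\mathrm D\Psi)^{-1}(1,0)$ spans $\ker\mathrm DF$ and has norm at most $C$. It satisfies $\mathrm D\tau[v]=\partial_pG_j\ge1$. This proves (R2).

On the same shell, $\|F\|\le r_j$ and $\|\mathrm D^2F\|\le C/r_j$. Thus $\|F\|^2$ has a bounded Hessian. Eq. (18) gives

$$\|\nabla\tau\|\le Cr_j^{\beta-1},\qquad\|\nabla^2\tau\|\le Cr_j^{\beta-2}\le C.$$

This proves (R3) where $\|F\|\ge\rho r_j$.

If $\|F\|<\rho r_j$, write $(p,z)=\Psi(x')$, so that $\|z\|<\rho$. Since $x'$ lies in no child, Eq. (17) forces $|p-s_i|>a\rho$ for every $i$. Near $(p,z)$, the function $G_j$ then equals $\chi$ plus a constant. Hence $\|\nabla\tau\|\le C$, which completes (R3).

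### C.4 Volume of tubes

Since $F$ is Lipschitz, $\|F\|\le C\operatorname{dist}(\cdot,\Gamma)$. Off $\Gamma$, property (R2) shows that the gradient of $\|F\|$ has norm at least $c$. Its unit-speed descent curve therefore reaches $\Gamma$ within length $\|F\|/c$. This proves the first part of (R4).

We next show that, for $0<w\le r$,

$$\Gamma\cap B(x,r)\text{ is covered by at most }C(r/w)^\beta\text{ balls of radius }w.\tag{20}$$

At most $C\max\{1,(r/r_j)^\beta\}$ cells of generation $j$ meet $B(x,r)$. For $r_j\ge r$, this follows from disjointness and volume. For $r_j<r$, count descendants of cells of the smallest generation of size at least $r$, or of generation $n$ if there is none, and use $m=\Lambda^\beta$.

Inside a shell of generation $j$, the set $\Gamma$ lies in a uniformly bi-Lipschitz image of a segment of length $2r_j$. Outside $LQ$, it consists of two rays, which need at most $Cr/w$ balls. We cover the remaining part according to generation.

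- **Generations with $r_j>r$.** At most $C$ such shells meet $B(x,r)$. Indeed, a shell of generation $j\ge2$ has distance at least $\frac34r_{j-1}$ from every cell of generation at most $j-2$, because children lie in the central quarter of their parent. Applying this to the largest generation whose shell meets the ball shows that only boundedly many generations with $r_j>r$ occur. Each of these shells needs at most $Cr/w$ balls.
- **Generations with $w<r_j\le r$.** Their shells need at most $\sum_jC(r/r_j)^\beta(r_j/w)$ balls. This geometric sum is at most $C(r/w)^\beta$, since $\beta>1$.
- **Generations with $r_j\le w$.** If there are any, cover the whole cells of the largest such generation, using at most $C$ balls per cell. Either this generation is $n$ and has one cell, or its size exceeds $\rho w$ and at most $C(r/w)^\beta$ of its cells meet the ball.

This proves Eq. (20).

Finally, for $w\le r$, the set $\{y\in B(x,r):\|F(y)\|\le w\}$ lies within distance $Cw$ of $\Gamma\cap B(x,Cr)$. By Eq. (20), its volume is at most $Cr^\beta w^{d-\beta}$. For $w>r$, the same bound follows from $r^d\le r^\beta w^{d-\beta}$. This proves (R4) and completes the proof of Proposition 1. □
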